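# A short proof of the iteration bound for the probabilistic analytic center cutting plane method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Calafiore and Dabbene (2007) solve uncertain linear matrix inequalities in $n$ variables by an analytic center cutting plane method with a randomized oracle. Their main theorem concerns exact centers and a feasible set that lies in a hypercube of radius $R$ and contains a ball of radius $r<R$. It states that the method stops within $\max\{50n,\ 13.87n^2,\ 8n^2(R/r)^{2.1}\}$ iterations.

This note gives a short proof of the theorem, constants included. One quadratic lower bound on the barrier, valid on the whole localization set, replaces the self-concordance analysis. The proof treats neutral and deep cuts alike, and it closes a gap in the original derivation of the constants.

*Keywords:* Analytic center; Cutting plane methods; Randomized algorithms; Uncertain linear matrix inequalities

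## 1. Introduction

Robust control often calls for a point that satisfies infinitely many linear matrix inequalities (LMIs). A typical case is the search for one matrix $P\succ0$ such that $A^{\mathrm T}(\delta)P+PA(\delta)\prec0$ for every value of an uncertain parameter $\delta$. Randomized methods settle for a point that violates the constraints with small probability. Such methods have been built on gradient steps (Calafiore & Polyak, 2001), on ellipsoids (Kanev, De Schutter, & Verhaegen, 2003; Oishi, 2007), and on analytic centers. The last is the probabilistic analytic center cutting plane (P-ACCP) method of Calafiore and Dabbene (2007).

The convergence theory behind P-ACCP goes back to Nesterov (1995) and Goffin, Luo, and Ye (1996). Expositions are given by Goffin and Vial (2002) and by Boyd, Vandenberghe, and Skaf (2008). The standard argument bounds the minimum of the logarithmic barrier from both sides. For the lower bound, it first measures the effect of a cut in the Hessian norm at the current center, using self-concordance or related estimates for the logarithm. It then replaces that Hessian by a smaller matrix whose determinant can be tracked. Bounds polylogarithmic in $R/r$ are known for methods that discard cuts or change the center (Atkinson & Vaidya, 1995; Obozov & Gasnikov, 2026), but they concern different algorithms.

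This note keeps the two-sided estimate and the determinant count, both of which are due to the earlier authors. The simplification is that the smaller matrix bounds the Hessian from below *at every point* of the localization set. Taylor's formula therefore applies directly, and the analysis in the local Hessian norm can be dropped. Global quadratic bounds are combined with determinants in a similar way in online learning (Hazan, Agarwal, & Kale, 2007). A suitable scaling of the cuts then supplies the stated constants. No improvement in the known order of growth is claimed.

Section 2 fixes notation and Section 3 recalls the algorithm. Section 4 states the iteration bound and derives the accompanying probabilistic guarantee. Section 5 concludes, and the Appendix proves the iteration bound.

## 2. Problem statement

Let $F(x,\delta)=F_0(\delta)+\sum_{i=1}^n[x]_iF_i(\delta)$, where $[x]_i$ is the $i$th entry of $x\in\mathbb R^n$. The symmetric matrices $F_i(\delta)$ depend measurably on a random parameter $\delta\in\mathscr D$. Define

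$$f(x,\delta)\doteq\lambda_{\max}(F(x,\delta)),\qquad \mathscr X\doteq\{x: f(x,\delta)\le0\ \text{ for all }\delta\in\mathscr D\}.$$

The *violation probability* of $x$ is $V(x)\doteq\mathrm{Prob}\{f(x,\delta)>0\}$. Given $\varepsilon,\beta\in(0,1)$, the task is to find a point with $V(x)\le\varepsilon$, with risk below $\beta$ of returning a point that fails this condition. Throughout, $\|\cdot\|$ is the Euclidean norm.

## 3. The ACCP scheme and its probabilistic oracle

**Assumption 1.** A hypercube $\mathscr L_1=\{x:\|x-x_0\|_\infty\le R\}$ containing $\mathscr X$ is given.

### 3.1. Inner iterations

At a query point $x_k$, the oracle draws $N(k)$ fresh independent samples of $\delta$. If $f(x_k,\delta)\le0$ for all of them, it *accepts* $x_k$ as probabilistically feasible.

Otherwise it *rejects* $x_k$. It takes a violating sample $\delta$ and a unit eigenvector $\xi$ for the largest eigenvalue of $F(x_k,\delta)$, and returns the cut $a_k^{\mathrm T}x\le b_k$ with $[a_k]_i=\xi^{\mathrm T}F_i(\delta)\xi$. The *neutral* cut has $b_k=a_k^{\mathrm T}x_k$, and the *deep* cut has $b_k=a_k^{\mathrm T}x_k-f(x_k,\delta)$. In either case, write $s_k(x)\doteq b_k-a_k^{\mathrm T}x$ for the slack.

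**Lemma 1.** *If $\mathscr X$ is nonempty, both kinds of cut satisfy*

$$a_k\ne0,\qquad s_k(x_k)\le0,\qquad s_k\ge0\ \text{ on }\mathscr X.\tag{1}$$

**Proof.** The middle inequality holds by definition. The other two follow from $f(x_k,\delta)>0$ and from

$$f(x_k,\delta)+a_k^{\mathrm T}(x-x_k)=\xi^{\mathrm T}F(x,\delta)\xi\le0,\qquad x\in\mathscr X.\qquad\square$$

### 3.2. Outer iterations

At iteration $k=1,2,\dots$, the localization set is $\mathscr L_k\doteq\{x\in\mathscr L_1:s_j(x)\ge0\text{ for }j<k\}$. The query point $x_k$ is its exact analytic center, that is, the minimizer over the interior of $\mathscr L_k$ of

$$\Phi_k(x)\doteq-\sum_{i=1}^n\ln\left(R^2-[x-x_0]_i^2\right)-\sum_{j<k}\ln s_j(x).\tag{2}$$

If the oracle accepts, the algorithm returns $x_k$. If it rejects, the cut is added and the next iteration begins.

The algorithm halts without output if some $a_k$ vanishes or some $\mathscr L_k$ has empty interior. By Lemma 1, neither can happen when $\mathscr X$ contains a ball.

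## 4. Properties and convergence

### 4.1. The number of oracle calls

Part (b) below is Theorem 2 of Calafiore and Dabbene (2007), where it is stated for neutral cuts. Both parts are proved in the Appendix.

**Theorem 1.** *Let Assumption 1 hold, let $\mathscr X$ contain an $n$-dimensional Euclidean ball of radius $r\in(0,R)$, and put $\rho\doteq R/r$. Run P-ACCP with exact centers and with neutral or deep cuts. Then the following hold for every realization of the samples.*

(a) *If $n\rho^2\ge4$ and the first $K$ query points are rejected, then*

$$K\le2n\ln\rho+\left(n+\frac56n^2\rho^2\right)\ln\left(1+\frac{2K}{n^2}\right).\tag{3}$$

(b) *Whatever the value of $n\rho^2$, the algorithm returns an accepted point after at most*

$$N_{\rm outer}\doteq\max\{50n,\ 13.87n^2,\ 8n^2\rho^{2.1}\}\tag{4}$$

*outer iterations.*

Thus, if no point is accepted within $N_{\rm outer}$ iterations, $\mathscr X$ contains no ball of radius $r$.

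**Remark 1.** The proof uses only (1), so it applies to any oracle with these properties. Convergence with deep cuts was analyzed earlier by Goffin and Vial (1999).

**Remark 2.** The estimates of Calafiore and Dabbene (2007) do not by themselves reach (4). Their Eq. (A.15) gives a contradiction once

$$(2n+k)\ln\rho-\frac k2\ln\frac{\theta}{\ln(1+\theta)}<0,\qquad\theta\doteq\frac{k}{8n^2}.$$

Take $\rho=e^{10}$ and $k\le N_{\rm outer}$, so that $\theta\le e^{21}$. Since $\theta/\ln(1+\theta)$ is increasing, its logarithm is at most $21-\ln21<18$. The left-hand side then exceeds $k$. Theorem 1 shows that their stated bound is nevertheless correct.

### 4.2. Reliability of the returned point

For completeness, here is the union bound of Oishi (2007), as used by Calafiore and Dabbene (2007). Choose

$$N(k)\ge\frac{0.5+2\ln k+\ln(1/\beta)}{\ln(1/(1-\varepsilon))}.\tag{5}$$

Condition on the samples drawn before iteration $k$, which determine $x_k$. If $V(x_k)>\varepsilon$, the oracle accepts with probability at most $(1-\varepsilon)^{N(k)}\le\beta/(\sqrt e\,k^2)$. These bounds sum over $k$ to $\beta\pi^2/(6\sqrt e)<\beta$, which proves the next statement.

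**Theorem 2.** *If the sample sizes satisfy* (5), *the probability that P-ACCP returns a point with $V(x)>\varepsilon$ is less than $\beta$.*

## 5. Conclusions

The iteration bound for P-ACCP with exact centers follows from Taylor's formula, the Cauchy–Schwarz inequality and a rank-one determinant identity. Neither self-concordance nor neutrality of the cuts is needed. The cost of computing the centers and the effect of approximate centering have not been considered here.

## Appendix A. Proof of Theorem 1

Analytic centers are preserved by translation and dilation, so take $x_0=0$ and $R=1$. Then $r=1/\rho$, and $\|x\|\le\sqrt n$ on $\mathscr L_1$. Let $y$ be the center of the ball and put $\Phi_k^*\doteq\Phi_k(x_k)$, so that $\Phi_1^*=0$.

Sections A.1 and A.2 prove part (a). They assume that $r\le\sqrt n/2$ and that $K$ cuts have been made.

### A.1. Bounding the barrier from above

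Multiplying a cut by a positive number changes the barriers by additive constants and moves no center. The scale of each cut is therefore free.

Put $\tau\doteq\frac32\sqrt n$. The ball satisfies every cut, so $s_k(y)\ge r\|a_k\|$. As $\|y\|\le\sqrt n$, this gives

$$b_k+(\tau-r)\|a_k\|\ \ge\ \tfrac12\sqrt n\,\|a_k\|\ >0.$$

Scale each cut so that the left-hand side equals one. Since $\tau-r\ge\sqrt n$, we obtain

$$\|a_k\|^2\le4/n,\qquad s_k(x)\le b_k+\sqrt n\,\|a_k\|\le1\quad\text{on }\mathscr L_1.\tag{A.1}$$

Let $\lambda\doteq r/\tau$ and $z\doteq(1-\lambda)y$. (This point is suggested by Minkowski's measure of symmetry; see Belloni & Freund, 2008.) Since $(1-\lambda)r=\lambda(\tau-r)$,

$$s_k(z)=\lambda b_k+(1-\lambda)s_k(y)\ge\lambda\bigl(b_k+(\tau-r)\|a_k\|\bigr)=\lambda.$$

The ball lies in the cube, so also $1-[z]_i^2\ge1-|[y]_i|\ge r$. Hence

$$\Phi_{K+1}^*\le\Phi_{K+1}(z)\le n\ln\rho-K\ln\lambda.\tag{A.2}$$

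### A.2. Bounding the barrier from below

Define

$$B_k\doteq2I+\sum_{j<k}a_ja_j^{\mathrm T},\qquad w_k\doteq a_k^{\mathrm T}B_k^{-1}a_k>0.$$

The function $-\ln(1-t^2)$ has second derivative at least $2$ on $(-1,1)$. The Hessian of $-\ln s_j$ is $a_ja_j^{\mathrm T}/s_j^2$, and $s_j\le1$ by (A.1). Thus $\nabla^2\Phi_k\succcurlyeq B_k$ throughout the interior of $\mathscr L_k$.

Put $d\doteq x_{k+1}-x_k$ and $h\doteq d^{\mathrm T}B_kd$. Taylor's formula with $\nabla\Phi_k(x_k)=0$, and Cauchy–Schwarz with $s_k(x_k)\le0$, give respectively

$$\Phi_k(x_{k+1})\ge\Phi_k^*+\frac h2,\qquad0<s_k(x_{k+1})\le-a_k^{\mathrm T}d\le\sqrt{w_kh}.$$

Since $\Phi_{k+1}=\Phi_k-\ln s_k$, it follows that

$$2(\Phi_{k+1}^*-\Phi_k^*)\ge h-\ln h-\ln w_k\ge1-\ln w_k.\tag{A.3}$$

Next, $\det B_{k+1}=(1+w_k)\det B_k$, and $\operatorname{Tr}B_{K+1}\le2n+4K/n$ by (A.1). The arithmetic–geometric mean inequality for the eigenvalues yields

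$$\sum_{k=1}^K\ln(1+w_k)=\ln\det\left(\tfrac12B_{K+1}\right)\le n\ln\left(1+\frac{2K}{n^2}\right).\tag{A.4}$$

To combine these estimates, let $q\doteq1/(e\lambda^2)$. For $w>0$, the inequalities $\ln(1+w)\ge w/(1+w)$ and $e^t\ge et$ give $(1+w)^q\ge eqw/(1+w)$. Equivalently,

$$\ln w\le2\ln\lambda+(q+1)\ln(1+w).$$

Insert this in (A.3), sum over $k$, and apply (A.4):

$$2\Phi_{K+1}^*\ge K-2K\ln\lambda-(q+1)\,n\ln\left(1+\frac{2K}{n^2}\right).$$

On comparison with (A.2), the terms in $\ln\lambda$ cancel. Since $q=\frac9{4e}n\rho^2\le\frac56n\rho^2$, what remains implies (3). This proves part (a).

### A.3. The explicit iteration count

Write $N\doteq N_{\rm outer}$. Shrinking the ball if necessary, assume that $8n^2\rho^{2.1}=N$. Put $u\doteq\ln\rho>0$ and $v\doteq n\rho^2$. Then $v^{1.05}\ge N/(8n)\ge6.25$, so $v>5.7$ and part (a) applies.

Suppose that the first $K=\lfloor N\rfloor$ query points are all rejected. Then

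$$N<K+1,\qquad\ln(1+2K/n^2)\le\ln(17\rho^{2.1})<2.84+2.1u.$$

Substituting in (3) and dividing by $nv$ gives

$$8e^{u/10}-1.75u<2.37+\frac{3.84+4.1u}{v}.\tag{A.5}$$

Since $u\le\frac12\ln v$, the fraction is at most $(3.84+2.05\ln v)/v$. This function decreases for $v\ge1$ and is below $1.31$ at $v=5.7$. The right-hand side of (A.5) is therefore below $3.7$.

The left-hand side is smallest when $e^{u/10}=35/16$, where it equals $17.5\,(1-\ln(35/16))>3.8$. This contradiction shows that some $x_k$ with $k\le N$ is accepted, which proves part (b). $\square$
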